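# Combining Conformal P-Values for Out-of-Distribution Detection Beyond the Arbitrary-Dependence Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Out-of-Distribution (OOD) tests that combine the conformal p-values of $K$ scores, all computed on one calibration set of size $n$. Existing combining rules treat these p-values as arbitrarily dependent, and in that model nothing improves on averaging e-values. We show that the model is too pessimistic and determine its cost. The worst-case false alarm probability of any monotone rule equals a hypergraph matching number divided by $n+1$, whereas arbitrary dependence charges the fractional matching number. For $K\ge3$, the largest gap between the two, over rules with matching number at most $s$, has exact order $K\ln(1+\sqrt{s/K})$. The matching number also determines how much calibration data any detector needs to guarantee power against a given library of OOD patterns. For some libraries, $1/\alpha$ calibration points suffice at false alarm level $\alpha$, while every rule valid under arbitrary dependence needs about $\sqrt K/\alpha$. Polynomial savings also occur for random libraries. Our false alarm guarantees extend to the probability conditioned on the calibration set.

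## I. Introduction

A Machine Learning (ML) model deployed in a safety-critical system should be accompanied by a test that flags inputs on which it cannot be relied upon. Many scores have been proposed for this Out-of-Distribution (OOD) detection problem, and each of them misses some out-distribution [2]. Magesh, Veeravalli, Roy and Jha [1] therefore treat it as a multiple testing problem. They convert $K$ scores into conformal p-values using a calibration set, and combine these with a correction that is valid under arbitrary dependence [3], [4]. This controls the false alarm probability. It leaves open which other combining rules are valid, and how much sensitivity a valid test can offer.

Under arbitrary dependence these questions are well understood. For instance, valid rules based on averages are given in [5]. In [6], it is shown that every admissible homogeneous rule converts the p-values into e-values, averages them, and applies Markov's inequality. Improvements are obtained in [7] when the $K$ p-values are exchangeable with one another, which disparate scores need not be. Another line of work uses the joint law of the conformal p-values of *one* score at *several* test inputs [8]–[10]. Finally, resampling methods adapt a combined statistic to the observed table of scores [11], [12], so the p-value vectors they reject are not known in advance.

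Since the scores of an ML model can have any joint law, it may seem that their conformal p-values can have any dependence, so that [6] settles the matter. We show that this is false for every $K\ge3$. The $K$ p-values are ranks among the *same* $n+1$ inputs. This imposes an integrality constraint, whatever the distribution of the scores.

Our arguments draw on several earlier ideas. Counting how many of $n+1$ points can be flagged at once is standard in conformal inference (see, e.g., [13]). Projective planes are the classical examples separating matchings from fractional matchings [14], and the $\sqrt K$ bound for intersecting families is known from quorum systems [15]. The link between packing programs and the discrepancy of permutations is due to [16], and our logarithmic lower bound adapts the three permutations of [17].

### Contributions

1. We find the exact worst-case false alarm probability of every monotone rule for combining conformal p-values. This characterizes all valid rules (Theorem 1).
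2. We determine, up to absolute constants, the largest possible loss from assuming arbitrary dependence (Theorem 2). The relative loss vanishes when $K\ll\alpha n$ and can be unbounded when $K\gg\alpha n$.
3. We show that this transition is the same for i.i.d. data, and that a large gain requires a rule that is not symmetric in the scores (Theorem 3).
4. We give a test with guaranteed power against a library of OOD patterns, and prove that its calibration size is asymptotically optimal among all detectors (Theorem 4).

## II. Problem Statement and OOD Modelling

We identify an input with its vector of scores $x=(x^1,\dots,x^K)\in\mathbb R^K$, where large scores suggest OOD. The calibration set is $\mathcal T_{\rm cal}=(X_1,\dots,X_n)$ with $n\ge1$. Put $N=n+1$, write $[N]=\{1,\dots,N\}$, and let $X_N$ be the test input. Its conformal p-values are $\hat Q^k=R^k/N$, where

$$R^k=|\{i\in[N]:X_i^k\ge X_N^k\}|.$$

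A *combining rule* is a nonempty decreasing set $A\subseteq[N]^K$: if $a\in A$ and $b\le a$ coordinatewise, then $b\in A$. The rule declares OOD when $R=(R^1,\dots,R^K)\in A$. The test of [1] has this form.

We compare three worst-case false alarm probabilities,

$$\mathrm P_{\rm F}^{\rm iid}(A)\le \mathrm P_{\rm F}^{\rm ex}(A)\le \mathrm P_{\rm F}^{\rm arb}(A).$$

The first two are the suprema of $\Pr(R\in A)$ over i.i.d. and over exchangeable $X_1,\dots,X_N$. The third is the supremum over all random vectors $R\in[N]^K$ with $\Pr(R^k\le j)\le j/N$ for all $k$ and $j$. Any level-$\alpha$ rule justified by arbitrary dependence satisfies $\mathrm P_{\rm F}^{\rm arb}(A)\le\alpha$, even if it exploits the discreteness of the p-values.

A power guarantee requires some description of the out-distributions. As in [1], we describe them through the individual scores. A *library* $\mathcal F$ is a nonempty family of nonempty subsets of $[K]$, called *signatures*. A signature lists the scores that respond to one type of OOD input. Given the in-distribution $P$ and $\beta\ge0$, we call $x$ *$(\mathcal F,\beta)$-outlying* if there is an $F\in\mathcal F$ with

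$$P\{X^k\ge x^k\}\le\beta\quad\text{for all }k\in F.$$

A *detector* is any measurable, possibly randomized, decision based on the test input and the whole calibration set. It has *guaranteed power* $1-\gamma$ if, for every $P$ and every $(\mathcal F,\beta)$-outlying $x$, it flags $x$ with probability at least $1-\gamma$ when $\mathcal T_{\rm cal}\sim P^n$. It then has this power against every out-distribution supported on such inputs.

Throughout, $c,C,C_1,\dots$ are positive absolute constants.

## III. Proposed Framework and Algorithm

### A. Motivation

Arrange $K=L^2$ scores in a square, for instance with $L$ statistics from each of $L$ layers. Declare OOD if the test input exceeds all calibration inputs in every score of some row and of some column.

Any two such crosses share a score, and only one input can be the strict maximum of that score. Hence at most one of the $N$ inputs can meet the criterion. By exchangeability, the false alarm probability is at most $1/N$.

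Under arbitrary dependence the answer is different. Each score lies in $2L-1$ of the $L^2$ crosses. For $N\ge L$, we may therefore let the crosses fire on disjoint events, each of probability $1/((2L-1)N)$. The false alarm probability then exceeds $\sqrt K/(2N)$. This joint law has valid marginals, but no exchangeable data can produce it.

### B. Proposed OOD Detection Test

A *packing* of a rule $A$ is a vector of weights $w_a\ge0$, $a\in A$, such that

$$\sum_{a\in A:\ a^k\le j}w_a\le j\qquad\text{for all }k\in[K],\ j\in[N].\tag{1}$$

Let $\nu^*(A)$ be the largest total weight of a packing. Let $\nu(A)$ be the largest total weight of an integer packing, which we view as a multiset of members of $A$. We propose to certify rules by $\nu(A)\le\alpha N$.

For a library $\mathcal F$, we use the following rule, denoted by $A_{\mathcal F}$.

> **Algorithm 1: Signature-based OOD detection test**
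>
> **Inputs:** Test input, calibration scores, library $\mathcal F$.
>
> **Algorithm:** Compute $\hat Q^1,\dots,\hat Q^K$ and the set $E=\{k:\hat Q^k=1/N\}$.
>
> **Output:** Declare OOD if $E$ contains a member of $\mathcal F$.

### C. Theoretical Guarantees

**Lemma 1.** *Let $x_1,\dots,x_m\in\mathbb R^K$ with $m\le N$, and put $r_i^k=|\{l\in[m]:x_l^k\ge x_i^k\}|$. Then $r_i\in A$ for at most $\nu(A)$ indices $i$.*

*Proof.* Fix $k$ and $j$. Among the indices with $r_i^k\le j$, take one with the smallest score $x_i^k$. Its rank counts all of these indices, so there are at most $j$ of them. Thus the vectors $r_i$ that lie in $A$ form an integer packing. ∎

**Theorem 1.** *For every combining rule,*

$$\mathrm P_{\rm F}^{\rm ex}(A)=\frac{\nu(A)}N,\qquad \mathrm P_{\rm F}^{\rm arb}(A)=\frac{\nu^*(A)}N.$$

*The number $\nu(A)$ is the largest number of members of $A$ that pairwise differ in every coordinate. Moreover,*

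$$\nu^*(A)=\min\sum_{k=1}^K\sum_{j=1}^Nf_k(j),\tag{2}$$

*where the minimum is over nonincreasing $f_k\ge0$ with $\sum_kf_k(a^k)\ge1$ on $A$. If $K\le2$, then $\nu(A)=\nu^*(A)$.*

The proofs of the theorems are given in the Appendix.

Thus $\nu(A)$ is the matching number of $A$, viewed as a $K$-partite hypergraph. The admissible level-$\alpha$ rules are exactly the maximal decreasing sets with no matching of size $\lfloor\alpha N\rfloor+1$. The theorem also limits adaptive detectors such as those in [11], [12]. If a detector has level $\alpha$ under exchangeability and always fires when $R\in A$, then $\nu(A)\le\alpha N$.

Equation (2) is a discrete form of the duality in [6]. For optimal $f_k$, the statistic $(N/\nu^*)\sum_kf_k(R^k)$ is a weighted average of e-values, and it is at least $N/\nu^*$ on $A$. So $\nu^*/N$ is exactly the best level that averaging e-values can certify. Our main result determines how far this can be from the true level.

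**Theorem 2.**

*(a) Every combining rule satisfies*

$$\nu^*-\nu\le\sqrt{2K\nu}\qquad\text{and}\qquad \nu^*-\nu\le CK\ln\!\left(1+\sqrt{\nu/K}\right).\tag{3}$$

*(b) For all integers $K\ge3$, $s\ge1$ and $N\ge2s+\sqrt{Ks}$, there is a rule with $\nu\le s$ and*

$$\nu^*-\nu\ge cK\ln\!\left(1+\sqrt{s/K}\right).\tag{4}$$

*If $K=s(q^2+q+1)$ for a prime power $q$, one can take $\nu\le s$ and $\nu^*>sq$.*

The largest gap is therefore of order $\sqrt{Ks}$ when $s\le K$, and of order $K\ln(2s/K)$ when $s\ge K$.

For instance, take $K=11$, $n=5000$ and $\alpha=0.1$, as in the experiments of [1]. By (3), any rule valid under exchangeability has $\mathrm P_{\rm F}^{\rm arb}\le0.121$, so little is lost. When individual channels or units serve as scores, $K$ may far exceed $\alpha n$. Arbitrary dependence can then overstate the false alarm probability by a factor of order $\sqrt{K/(\alpha n)}$.

The next result shows that restricting to i.i.d. data does not change this order. It also shows that, as $\alpha n$ grows, symmetric rules have a vanishing relative gain, however large $K$ is.

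**Theorem 3.**

*(a) With $\sigma=N\,\mathrm P_{\rm F}^{\rm iid}(A)$, every combining rule satisfies*

$$\nu^*\le\sigma+13\max\{(K\sigma)^{1/2},\,K^{1/3}\sigma^{2/3}\}.$$

*(b) If $A$ is invariant under all permutations of the scores, then for every $\epsilon\in(0,1)$,*

$$\nu\ge(1-\epsilon)\nu^*-C\epsilon^{-4}\ln(2/\epsilon).$$

The guarantee in [1] concerns $\mathrm P_{\rm F}(\mathcal T_{\rm cal})=\Pr(R\in A\mid\mathcal T_{\rm cal})$. The following lemma shows that our gains survive this conditioning. Bounds of a similar form are known for a single score [18] and for LP-type problems [19].

**Lemma 2.** *Let the data be i.i.d., let $\alpha,\delta\in(0,1)$, and write $\nu=\nu(A)$. If*

$$\alpha n\ge\nu+\sqrt{2\nu\ln(1/\delta)}+2\ln(1/\delta),\tag{5}$$

*then $\mathrm P_{\rm F}(\mathcal T_{\rm cal})\le\alpha$ with probability at least $1-\delta$.*

*Proof.* Let $V_m$ be the conditional probability that a fresh input, ranked against $X_1,\dots,X_m$, has its rank vector in $A$. Adding a point can only increase ranks, so $V_m\le V_{m-1}$. Put $\pi_m=\Pr(V_m>\alpha)$.

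Let $G_m$ be the event that the rank vector of $X_m$ among $X_1,\dots,X_m$ is not in $A$. Since $V_m$ is symmetric in these points, Lemma 1 gives

$$(1-\nu/m)\,\pi_m\le\Pr(V_m>\alpha,\,G_m)\le\Pr(V_{m-1}>\alpha,\,G_m)\le(1-\alpha)\,\pi_{m-1}.$$

We iterate this over $\nu/\alpha<m\le n$. The function $u\mapsto\ln\frac{1-\nu/u}{1-\alpha}$ is nonnegative and increasing for $u\ge\nu/\alpha$. Hence

$$-\ln\pi_n\ge\int_{\nu/\alpha}^n\ln\frac{1-\nu/u}{1-\alpha}\,du=n\,\mathrm{kl}(\nu/n\,\|\,\alpha)\ge\frac{(\alpha n-\nu)^2}{2\alpha n},$$

where $\mathrm{kl}$ is the binary relative entropy. Under (5), the last expression is at least $\ln(1/\delta)$. ∎

## IV. Evaluation of Detection Power

Let $\nu(\mathcal F)$ be the largest number of pairwise disjoint signatures. Let $\nu^*(\mathcal F)$ be the maximum of $\sum_Fv_F$ over $v\ge0$ with $\sum_{F\ni k}v_F\le1$ for all $k$.

**Theorem 4.** *Let all signatures have size at most $r$, and write $\nu=\nu(\mathcal F)$ and $\nu^*=\nu^*(\mathcal F)$.*

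*(a) Algorithm 1 satisfies $\nu(A_{\mathcal F})\le\nu$, so its false alarm probability is at most $\nu/N$. It has guaranteed power $1-nr\beta$.*

*(b) Every detector with guaranteed power $1-\gamma$ has, for some i.i.d. data, false alarm probability at least*

$$(1-\gamma)\max\left\{\frac\nu N\left(1-e^{-N/\nu}\right),\ \min(1,\beta\nu^*)\right\}.$$

*(c) Every combining rule $A$ with positive guaranteed power has $\mathrm P_{\rm F}^{\rm arb}(A)\ge\min(1,\nu^*/N)$.*

Take $\beta=\gamma=0$. By (a) and (b), the smallest calibration size over all level-$\alpha$ detectors is

$$(1+o(1))\,\frac{\nu(\mathcal F)}{\alpha}\qquad\text{as }\alpha\to0,$$

uniformly in $K$ and $\mathcal F$. By (c), rules valid under arbitrary dependence need $N\ge\nu^*(\mathcal F)/\alpha$. Below that size their guaranteed power is zero. Table I gives examples.

**Table I.** Values of $\alpha N$ for guaranteed detection.

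| Library | Necessary under arbitrary dependence | Sufficient for Algorithm 1 |
|---|---|---|
| All single scores | $K$ | $K$ |
| Crosses in a square array | $K/(2\sqrt K-1)$ | $1$ |
| Lines of a projective plane, $K=q^2+q+1$ | $K/(q+1)$ | $1$ |
| $M$ random signatures of size $r$ | $K/(2r)$ | $\lceil4K\ln M/r^2\rceil$ |

The savings are not confined to $\beta=0$. For the projective plane, Algorithm 1 with $N=\lceil1/\alpha\rceil$ has guaranteed power $1-\gamma$ whenever $\beta\le\gamma\alpha/(q+1)$. If $1-\gamma>\alpha$, part (b) shows that no level-$\alpha$ detector has this power for $\beta>\alpha/((1-\gamma)q)$, whatever its calibration size. Thus, for fixed $\gamma\in(0,1)$, about $1/\alpha$ points come within a constant factor of the sensitivity attainable with unlimited data.

The last row of Table I shows that no special design is needed. It follows from the next lemma.

**Lemma 3.** *Let $\mathcal F$ consist of $M\ge\max\{2,\,6(K/r)\ln K\}$ independent uniform $r$-subsets of $[K]$. With probability at least $1-M^{-2}-K^{-1}$,*

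$$\nu(\mathcal F)\le\lceil4K\ln M/r^2\rceil\qquad\text{and}\qquad\nu^*(\mathcal F)\ge K/(2r).$$

*Proof.* A random signature avoids $ir$ given scores with probability at most $e^{-ir^2/K}$. Hence

$$\Pr(\nu(\mathcal F)\ge s)\le M^se^{-r^2s(s-1)/(2K)}.$$

For $s=1+\lceil4K\ln M/r^2\rceil$, this is at most $M^{-s}\le M^{-2}$.

By the Chernoff bound, a given score lies in more than $2Mr/K$ signatures with probability at most $e^{-Mr/(3K)}\le K^{-2}$. If no score does, giving each signature the weight $K/(2Mr)$ is feasible. ∎

For instance, let $r=K^\rho$ with $0<\rho\le1/2$, and let $M$ be polynomial in $K$. The calibration size then falls by a factor of order at least $K^\rho/\ln K$.

## V. Conclusion

Conformal p-values that share a calibration set cannot have arbitrary dependence. We showed that the validity of a combining rule is governed by a matching number, of which e-value averaging captures only the fractional relaxation. We determined the exact order of the largest gap between the two. The matching number also gives the calibration size needed by any detector to guarantee power against a library of OOD patterns.

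Large gains require many scores and a rule that distinguishes among them. We have not determined the best constants in Theorem 2, or the optimal false alarm probability in Theorem 4 for every positive $\beta$.

## Appendix

### A. Preliminaries

For a function $\chi$ on a finite set, write $\chi(S)=\sum_{i\in S}\chi(i)$. We use the entropy method of Beck and Spencer in the following form [20, Ch. 4].

**Partial coloring lemma.** *Let $g(\lambda)=e^{-\lambda^2/9}\ln(2+1/\lambda)$. There is an absolute constant $c_0>0$ with the following property. Let $\mathcal S$ be a family of nonempty subsets of an $m$-element set, and let $\Delta_S>0$ satisfy*

$$\sum_{S\in\mathcal S}g\big(\Delta_S/\sqrt{|S|}\big)\le c_0m.$$

*Then some $\chi$ with values in $\{-1,0,1\}$ is nonzero on at least half of the elements and has $|\chi(S)|\le\Delta_S$ for all $S\in\mathcal S$.*

We also use the Chernoff bound. Let $Z$ be binomial, or compound Poisson with jumps in $[0,1]$. If $\mathrm EZ\le\theta u$ with $0<\theta<1$, then

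$$\Pr(Z\ge u)\le(\theta e^{1-\theta})^u\le e^{-u(1-\theta)^2/2}.\tag{6}$$

### B. Proof of Theorem 1

Lemma 1 and exchangeability give $\mathrm P_{\rm F}^{\rm ex}\le\nu/N$.

Conversely, let $a_1,\dots,a_\nu$ be an integer packing. By (1), we have $\nu\le N$, and the $i$-th smallest entry in each coordinate is at least $i$. Replace that entry by $i$. Since $A$ is decreasing, we obtain $\nu$ members of $A$ that pairwise differ in every coordinate. Any collection with this property is an integer packing, which proves the second description of $\nu$.

Append the vectors $(i,\dots,i)$ for $\nu<i\le N$. Use the negatives of these $N$ vectors as scores, in uniformly random order. The resulting data are exchangeable, and $\Pr(R\in A)\ge\nu/N$.

If $\Pr(R^k\le j)\le j/N$ for all $k$ and $j$, then $w_a=N\Pr(R=a)$ is a packing. Conversely, given a packing, put mass $w_a/N$ on each $a$ and the remaining mass on $(N,\dots,N)$. This law satisfies the marginal constraints. Hence $\mathrm P_{\rm F}^{\rm arb}=\nu^*/N$.

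The dual of the packing program minimizes $\sum_{k,j}j\,y_{kj}$ over $y\ge0$, subject to $\sum_k\sum_{j\ge a^k}y_{kj}\ge1$ on $A$. Substituting $f_k(i)=\sum_{j\ge i}y_{kj}$ gives (2).

For $K\le2$, the sets in (1) form at most two chains. The incidence matrix of a union of two laminar families is totally unimodular, so the program has an integer optimum. ∎

### C. Proof of Theorem 2(a)

**The square-root bound.** Let $w$ be an optimal packing and let $\theta\in(0,1)$. Independently for each $a$, take a $\mathrm{Poisson}(\theta w_a)$ number of copies of $a$. Put

$$D_k=\max_{0\le j\le N}\big(\#\{\text{copies with }a^k\le j\}-j\big).$$

For each $k$, mark the $D_k$ copies with the smallest $k$-th coordinate. Deleting all marked copies leaves an integer packing. Thus $\nu\ge\theta\nu^*-\sum_k\mathrm ED_k$.

By (1), $D_k$ is stochastically dominated by $D=\sup_{j\in\{0,1,\dots\}}(\Pi(\theta j)-j)$, where $\Pi$ is a unit-rate Poisson process. By (6), $D$ has finite moments. It has the same law as $(D+\xi-1)_+$, where $\xi\sim\mathrm{Poisson}(\theta)$ is independent of $D$. With $I=\mathbf 1_{\{D+\xi=0\}}$, we have

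$$(D+\xi-1)_+=D+\xi-1+I,\qquad (D+\xi-1)_+^2=(D+\xi-1)^2-I.$$

Taking expectations gives $\mathrm EI=1-\theta$, and then $\mathrm ED=\theta^2/(2(1-\theta))$. Writing $v=\theta/(1-\theta)$, we obtain

$$\nu^*\le\nu+\nu/v+Kv/2.$$

The choice $v=\sqrt{2\nu/K}$ proves the first inequality in (3). It also implies the second when $\nu\le K$.

**The logarithmic bound.** We first construct a partial coloring whose error is small near the beginning of every order. This will let us correct all $K$ orders at a total cost of $O(K)$.

**Lemma 4.** *There is an absolute constant $B$ with the following property. Given $K$ linear orders on $m\ge BK$ items, there is a $\chi$ with values in $\{-1,0,1\}$, nonzero on at least half of the items and with total sum zero, such that every prefix $S$ of every order satisfies*

$$|\chi(S)|\le8B\,(1+K|S|/m).$$

*Proof.* Let $B$ be a large integer and put $u=m/K$. Let $i_*$ be the largest integer with $B2^{i_*}\le u$.

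Cut each order into consecutive blocks as follows. For $i=0,\dots,i_*$, stage $i$ consists of $\lfloor u/(B2^i)\rfloor$ blocks of length $B8^i$. A final block contains whatever remains. The construction is truncated if the items run out. Each order has at most $3u/B$ blocks.

We impose two kinds of constraints.

- Each block other than the final one has $\Delta=1/2$, which forces its sum to be zero. So does the set of all items.
- In every block, the initial piece of length $j$ has $\Delta=j^{2/3}$.

Since $\sum_{j\ge1}g(j^{1/6})<\infty$, the sum in the partial coloring lemma is at most

$$K\sum_{i\ge0}\frac{u}{B2^i}\ln\!\big(2+2\sqrt{B8^i}\big)+C\frac{Ku}B+\ln(2+2\sqrt m)\le C'm\,\frac{\ln B}B.$$

For $B$ large this is at most $c_0m$, so a coloring satisfying the constraints exists.

Consider a prefix $S$ of length $\ell$. Only the block in which it ends contributes to $\chi(S)$.

If this block belongs to stage $i$, then $|\chi(S)|\le B^{2/3}4^i$. This suffices for $i=0$. For $i\ge1$, stage $i-1$ has length at least $u4^{i-1}/2$, so $4^i\le8\ell/u$.

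If it is the final block, then $\ell\ge B8^{i_*}>u^3/(8B^2)$. Hence $|\chi(S)|\le\ell^{2/3}\le2B^{2/3}\ell/u$. ∎

**Lemma 5.** *Given $K$ linear orders on $m$ items, there is a $\chi$ with values in $\{-1,1\}$ whose prefix sums are all nonpositive and whose total sum is at least $-CK\ln(2+m/K)$.*

*Proof.* Suppose first that $m\ge C_1K$, where $C_1=2(32B+1)$. Let $J$ contain each item independently with probability $p=32BK/m$. Put

$$Y_k=\max_S\big(p|S|/2-|J\cap S|\big),$$

where $S$ ranges over the prefixes of order $k$, including the empty one.

The exponential of the expression in parentheses is a supermartingale along the order, because $e^{p/2}(1-p+p/e)\le1$. Hence $\Pr(Y_k\ge y)\le e^{-y}$ and $\mathrm EY_k\le1$. We may therefore fix $J$ such that

$$|J|+\sum_kY_k\le(32B+1)K\le m/2.$$

Color $J$ with $-1$, and apply Lemma 4 to the other items. A prefix $S$ of order $k$ now satisfies

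$$\chi(S)\le8B(1+2K|S|/m)-|J\cap S|\le8B+Y_k.$$

For each $k$ in turn, change the first $\lceil8B+Y_k\rceil$ plus signs in order $k$ to minus signs, or all of them if there are fewer. A prefix of that order then either has no plus sign or contains all these changes. In both cases its sum is nonpositive, and later changes can only decrease it.

We have now colored at least half of the items, with nonpositive prefix sums and total sum at least $-C_2K$. Repeat on the uncolored items until fewer than $C_1K$ remain, and color these with $-1$. There are $O(\ln(2+m/K))$ rounds, which proves the lemma. ∎

We now round an optimal packing one binary digit at a time, as in [21]. First round its weights down to multiples of $2^{-L}$, with $L$ so large that the total loss is at most $1$.

For $l=L,\dots,1$, let $O_l$ be the set of $a$ for which $2^lw_a$ is odd. Then $|O_l|\le2^l\nu^*$. Order $O_l$ by each of the $K$ coordinates, apply Lemma 5, and replace $w_a$ by $w_a+2^{-l}\chi(a)$ on $O_l$. The weights become nonnegative multiples of $2^{1-l}$. Each set in (1) meets $O_l$ in a prefix, so they still form a packing.

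At the end the packing is integral. Therefore

$$\nu^*-\nu\le1+\sum_{l\ge1}2^{-l}\,CK\ln(2+2^l\nu^*/K)\le C'K\ln(2+\nu^*/K).$$

When $\nu>K$, the square-root bound gives $\nu^*\le3\nu$, and the second inequality in (3) follows. ∎

### D. Proof of Theorem 2(b)

We use two building blocks.

**Planes.** Index $q^2+q+1$ scores by the points of a projective plane of order $q$, where $q=1$ means a triangle. Take the rule $A_{\mathcal F}$ whose signatures are the lines. Any two lines meet, so $\nu=1$.

For each line, give weight $1/(q+1)$ to the vector that equals $1$ on the line and $N$ elsewhere. This is a packing of total weight $q+1/(q+1)$, which exceeds $\nu$ by at least $q/2$.

**Three orders.** Following [17], consider the strings in $\mathbb Z_3^h$. For $e\in\mathbb Z_3$, let order $e$ be the lexicographic order in which the digits are ranked $e,e+1,e+2$. We include a proof of the version of their inequality that we need.

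**Lemma 6.** *Label the strings with odd integers whose total is $t$. Let $H$ be the sum, over the three orders, of the largest prefix sum, with the empty prefix allowed. Then $H\ge h+2+\min(t,2t)$.*

*Proof.* For $h=0$, we have $H=3\max(t,0)$, and the claim holds because $t\ne0$.

For $h\ge1$, let $t_b$ and $H_b$ be the corresponding quantities for the strings with first digit $b$. Each $t_b$ is odd. Considering prefixes that end in this group in all three orders gives $H\ge H_b+2t_{b-1}+t_{b+1}$. By induction,

$$H\ge h+1+t+\big[t_{b-1}+\min(t_b,0)\big]=h+1+2t+\big[-t_{b+1}-\max(t_b,0)\big].$$

Suppose that $t>0$. If two of the group totals are positive, choose $b$ with $t_{b-1},t_b>0$. Otherwise let $t_{b-1}$ be the only positive one, so that the first bracket equals $t-t_{b+1}$. In both cases the first bracket is at least $1$.

Suppose that $t<0$. If two of the group totals are negative, choose $b$ with $t_b,t_{b+1}<0$. Otherwise let $t_{b+1}$ be the only negative one, so that the second bracket equals $t_{b-1}-t$. In both cases the second bracket is at least $1$. ∎

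Let $h\ge2$, and let $\pi_e(i)$ be the position of string $i$ in order $e$. Consider the decreasing set generated by the vectors $a_i=(\lceil\pi_e(i)/2\rceil)_{e\in\mathbb Z_3}$. Giving each $a_i$ weight $1/2$ yields a packing of total weight $3^h/2$.

Now take any integer packing, and replace each member by a generator above it. This preserves (1). Let $m_i$ be the resulting multiplicities, and label string $i$ with $2m_i-1$.

By (1), the multiplicities in a prefix of length $\ell$ sum to at most $\lceil\ell/2\rceil$. Every prefix sum of the labels is therefore at most $1$, so $H\le3$. Lemma 6 gives $t\le(1-h)/2$. Since $\sum_im_i=(3^h+t)/2$, we obtain

$$\nu\le3^h/2-(h-1)/4.$$

**Combining blocks.** Place several blocks on disjoint sets of scores, and declare OOD when any block does. An integer packing splits into integer packings of the blocks, so $\nu$ is at most the sum of their matching numbers. The packings above, padded with the entry $N$, add up to a packing provided that their total weight is at most $N$. This holds in each case below, since $N\ge2s+\sqrt{Ks}$.

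Put $b=\lfloor K/3\rfloor\ge K/5$.

1. If $s\le b$, let $q\ge1$ be the largest power of two with $q^2+q+1\le K/s$. Then $7q^2>K/s$. Taking $s$ planes gives a gap of at least $sq/2\ge\sqrt{Ks/28}$.
2. If $b<s<5b$, taking $b$ triangles gives a gap of at least $b/2$.
3. If $s\ge5b$, let $h=\lfloor\log_3(2s/b)\rfloor\ge2$. Taking $b$ copies of the three-order block gives a gap of at least $b(h-1)/4$.

In each case $\nu\le s$ and (4) holds. The last assertion of the theorem follows by taking $s$ planes of order $q$. ∎

### E. Proof of Theorem 3

**(a)** Let $w$ be an optimal packing and let $\theta\in(0,1)$. For each $k$, sort the support of $w$ by $a^k$, and assign to its members consecutive intervals $I_{a,k}\subseteq(0,\nu^*]$ of lengths $w_a$. By (1), $I_{a,k}\subseteq(0,a^k]$.

Generate an input as follows. With probability $\theta w_a/N$ it has type $a$, and each $U^k$ is uniform on $I_{a,k}$. With the remaining probability, each $U^k$ is uniform on $(N,N+1)$. The scores are $-U^k$. Each $U^k$ then has density $\theta/N$ on $(0,\nu^*]$.

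A test input of type $a$ is flagged unless $R^k>a^k$ for some $k$. If its value of $U^k$ is $u$, this requires at least $a^k\ge u$ calibration inputs with smaller values. Thus

$$\sigma\ge\theta\nu^*-K\theta\int_0^{\nu^*}\Pr\big(\mathrm{Bin}(n,\theta u/N)\ge u\big)\,du.$$

For $u\le1$, the integrand is at most $\theta u$. For $u>1$, we use (6). The integral is therefore at most

$$\frac\theta2+\frac{2e\theta}{(1-\theta)^2}\le\frac{6\theta}{(1-\theta)^2}.$$

With $v=\theta/(1-\theta)$, this gives $\nu^*\le\sigma+\sigma/v+6K(v+v^2)$. Choose $v=(\sigma/K)^{1/2}$ if $\sigma\le K$, and $v=(\sigma/K)^{1/3}$ otherwise.

**(b)** Let $G_a(j)$ be the fraction of the coordinates of $a$ that are at most $j$. Averaging (1) over $k$ shows that an optimal packing satisfies $\sum_aw_aG_a(j)\le j$ for all $j\ge1$. Put

$$\eta=\epsilon^2/4,\qquad j_0=\lceil2\epsilon^{-2}\ln(12/\epsilon^2)\rceil.$$

Discard every $a$ with $G_a(j_0)>\eta$. This removes weight at most $j_0/\eta$. Take independent $\mathrm{Poisson}((1-\epsilon)w_a)$ numbers of copies of the remaining vectors, and let $Z_j$ be the sum of $G_a(j)$ over all copies.

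Apply (6) to $Z_j/\eta$ for $j\le j_0$, and to $Z_j$ for $j>j_0$. This gives

$$\Pr(Z_j>j\text{ for some }j)\le\sum_{j\ge1}e^{-2j}+\sum_{j>j_0}e^{-j\epsilon^2/2}<\frac13.$$

A Poisson variable is at least its mean minus one with probability at least $1/2$. Hence there is a multiset of

$$s\ge(1-\epsilon)(\nu^*-j_0/\eta)-1$$

members of $A$ such that, for every $j$, at most $Kj$ of their $Ks$ entries are at most $j$.

Sort all these entries together. Replace the smallest $K$ by $1$, the next $K$ by $2$, and so on. No entry increases. The entries now define a $K$-regular bipartite multigraph between the $s$ vectors and the values $1,\dots,s$. By König's theorem, it splits into $K$ perfect matchings.

Use the $k$-th matching to fill the $k$-th coordinate. This only permutes the entries within each vector, so the vectors remain in $A$. They now pairwise differ in every coordinate, and therefore $\nu\ge s$. ∎

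### F. Proof of Theorem 4

**(a)** Each member of an integer packing of $A_{\mathcal F}$ equals $1$ on some signature. By (1) with $j=1$, these signatures are disjoint. Hence $\nu(A_{\mathcal F})\le\nu(\mathcal F)$.

Let $x$ be outlying through the signature $F$. It can be missed only if $X_i^k\ge x^k$ for some $i\le n$ and $k\in F$. This has probability at most $nr\beta$.

**(b)** Let $F_1,\dots,F_\nu$ be disjoint signatures. Under $P$, draw $b$ uniformly from $[\nu]$ and $z$ uniformly from $(0,1)$. Let the scores equal $z$ on $F_b$ and $0$ elsewhere.

For a test input $x=(b,z)$, let $E_x$ be the complement of $\{(b,z'):z'\ge z\}$. Given that all calibration inputs lie in $E_x$, they are i.i.d. from $P(\cdot\mid E_x)$. The input $x$ is $(\mathcal F,0)$-outlying for this law, so it is flagged with conditional probability at least $1-\gamma$. The false alarm probability under $P$ is therefore at least

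$$(1-\gamma)\int_0^1\Big(1-\frac{1-z}\nu\Big)^ndz=(1-\gamma)\frac\nu N\Big(1-\big(1-\tfrac1\nu\big)^N\Big)\ge(1-\gamma)\frac\nu N\big(1-e^{-N/\nu}\big).$$

For the second bound, let $v$ attain $\nu^*(\mathcal F)$, and put $\beta'=\min(\beta,1/\nu^*)$. Let $P$ give mass $\beta'v_F$ to the indicator vector of each $F$, and the remaining mass to $0$. Each of these indicator vectors is $(\mathcal F,\beta)$-outlying for $P$ itself. The false alarm probability is thus at least $(1-\gamma)\beta'\nu^*$.

**(c)** Let $P$ be supported on $(0,1)^K$, and let $x$ be the indicator vector of a signature $F$. Then $x$ is outlying. Its rank vector is always $a_F$, which equals $1$ on $F$ and $N$ elsewhere. Positive guaranteed power therefore forces $a_F\in A$ for every $F\in\mathcal F$.

With $v$ as above, the weights $w_{a_F}=v_F\min(1,N/\nu^*)$ form a packing of total weight $\min(\nu^*,N)$. Theorem 1 completes the proof. ∎
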